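\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}

\title{A Short Convergence Proof for Meta Generative Flow Networks with Personalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The pGFlowMeta algorithm couples a shared meta policy to one policy per task through a proximal penalty. Ji et al.\ showed that it converges sublinearly, up to the error of its inner solver. Their proof, like the earlier analysis of pFedMe, compares the tasks in pairs, unrolls a drift recursion, and carries the resulting terms through a long descent estimate. We give a short, self-contained proof. The main step is to compare every personalized solution with one point, the proximal point of the average loss. A single application of the triangle inequality then underlies all three estimates that are needed: task diversity, smoothness and solver accuracy. No drift recursion is used. We recover both conclusions of the theorem, with the same condition on the penalty, the same step size and explicit constants.
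\end{abstract}

\section{Introduction}

Generative flow networks (GFlowNets) learn to sample objects with probability proportional to a reward \cite{bengio}. One network may serve a family of dissimilar tasks poorly. Ji et al.\ \cite{ji} therefore introduced pGFlowMeta, in which each task has its own parameter, tied to a meta parameter by a quadratic penalty. Their main result \cite[Theorem 2]{ji} bounds the gradient of the meta objective and the distance between the personalized and meta parameters.

The difficulty is that the assumptions compare the task gradients at the \emph{same} point, whereas the algorithm evaluates them at \emph{different} personalized solutions. The proofs in \cite{dinh,ji} compare these solutions in pairs. This gives a diversity bound containing the gradient of the meta objective, which is the very quantity to be estimated. The extra term must then be tracked through the rest of the argument.

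We instead consider the personalized solution $z$ of the averaged task. The diversity assumption says that $z$ is almost stationary for the personalized problem of every task. Each of these problems is strongly convex, so all their solutions lie in one ball around $z$, whose radius does not depend on the meta parameter.

\subsection{Main Contributions}

First, we reduce the supporting theory to one elementary error bound, Fact~\ref{fact:error}. Evaluated at $z$, it bounds the task diversity. Evaluated at the solution for another meta parameter, it gives smoothness. Applied to the sampled loss, it justifies the stopping rule. The diversity bound is that of \cite[Lemma 4]{ji} with the gradient term deleted.

Second, we control a whole round by one number, the largest root-mean-square error of a local direction. This number satisfies one linear inequality. It replaces the drift recursion, its weighted Young inequalities and its geometric sum. We also need no separate second-moment bound for the aggregated direction, no case analysis for the step size, and no external result on Moreau envelopes.

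Finally, the shorter proof loses nothing. Our gradient bound for a general step size is, term by term, at most the one derived in \cite{ji}. Remark~\ref{rem:reading} explains two conventions that are implicit in the original statement.

\subsection{Related Works}

We describe the closest analyses and the ideas that we borrow.

\medskip\noindent\textbf{Personalization with Moreau Envelopes.}
Averages of Moreau envelopes were used for meta-learning by Zhou et al.\ \cite{zhou}. As an optimization method, pGFlowMeta is the pFedMe algorithm of Dinh et al.\ \cite{dinh} with all clients participating. Lemma 2(b) and Theorem 2 of \cite{dinh} are the closest predecessors of the results in \cite{ji}. Both papers take the smoothness of the envelope from Hoheisel et al.\ \cite{hoheisel}. The smoothness constant that we reprove appears in Mishchenko et al.\ \cite[Lemma 1]{mishchenko}, whose nonconvex analysis assumes that the envelope gradients have bounded variance. Toghani et al.\ \cite{toghani} study an asynchronous method. As we recall, they also bound this variance by a constant when the penalty is a sufficiently large multiple of the smoothness constant. Our contribution at this step is the argument through $z$, which we have not seen used for this purpose and which works as soon as the penalty exceeds the smoothness constant.

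\medskip\noindent\textbf{Local Gradient Methods.}
The drift recursion and the step size tuning in \cite{dinh,ji} follow the pattern of Karimireddy et al.\ \cite{scaffold}. Treating a round as one biased gradient step and completing the square is standard; see \cite{ajalloeian} and \cite[proof of Lemma 1]{wang22}. Bounding the drift by a small multiple of itself is also a known device, used for sums of squares in \cite{wang20}. We apply it to a maximum of norms.

\section{Preliminaries}

A function is \emph{$L$-smooth} if its gradient is $L$-Lipschitz. Each task $i\in\{1,\dots,N\}$ has a directed acyclic graph with root $s_0$, a reward $\mathcal R_i$, and a fixed distribution $p_i$ on trajectories. A parameter $\theta\in\mathbb R^d$ assigns a flow $F_\theta(e)$ to each edge $e$. The flow imbalance at a state $s$ and the loss of task $i$ are
\[
u_{i,s}(\theta)=\sum_{e\text{ into }s}F_\theta(e)-\mathcal R_i(s)-\sum_{e\text{ out of }s}F_\theta(e),
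\qquad
\ell_i(\theta)=\E_{\tau\sim p_i}\sum_{s\in\tau,\ s\ne s_0}u_{i,s}(\theta)^2 .
\]
Replacing the expectation by the mean over $K$ sampled trajectories defines $\tilde\ell_i$. We write $\bar\ell=\frac1N\sum_i\ell_i$. All these losses are nonnegative.

\section{Personalized Meta Generative Flow Networks}

Given a penalty $\lambda>0$, put
\[
\rho_w^i(\theta)=\ell_i(\theta)+\frac\lambda2\|\theta-w\|^2,\qquad
\cL_i(w)=\min_\theta\rho_w^i(\theta),\qquad
\cL(w)=\frac1N\sum_{i=1}^N\cL_i(w).
\]
Let $\theta_i^\star(w)$ minimize $\rho_w^i$, and define $\tilde\rho_w^i$ by using $\tilde\ell_i$ in place of $\ell_i$. The inner solver draws a fresh batch and approximately minimizes $\tilde\rho_w^i$. At every call, its output $\hat\theta_i(w)$ is required to satisfy
\begin{equation}\label{eq:zeta}
\E\|\hat\theta_i(w)-\theta_i^\star(w)\|^2\le\zeta^2 .
\end{equation}

The algorithm starts from a fixed $w^1$. In round $t$, each task sets $w_{i,1}^t=w^t$ and takes $R$ steps
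\[
w_{i,r+1}^t=w_{i,r}^t-\eta g_{i,r}^t,\qquad
g_{i,r}^t=\lambda\big(w_{i,r}^t-\hat\theta_i(w_{i,r}^t)\big),\qquad r=1,\dots,R.
\]
The results are aggregated with a weight $\beta>0$:
\[
w^{t+1}=(1-\beta)w^t+\frac\beta N\sum_{i}w_{i,R+1}^t=w^t-\tilde\eta g^t,
\qquad \tilde\eta=\eta\beta R,\qquad g^t=\frac1{NR}\sum_{i,r}g_{i,r}^t .
\]
This is the iteration analyzed in the appendix of \cite{ji}. The main text of that paper labels the last local iterate by $R$ and omits $\lambda$ from the abbreviation $g_{i,r}^t$.

\section{Theoretical analysis}

We work throughout under the four assumptions of \cite{ji}. Appendix~\ref{app} contains all proofs.

\begin{assumption}\label{as:var}
For every $i$ and every fixed $\theta$,
\[
\E\|\nabla\tilde\ell_i(\theta)-\nabla\ell_i(\theta)\|^2\le\kappa_1^2,
\qquad
\|\nabla\ell_i(\theta)-\nabla\bar\ell(\theta)\|^2\le\kappa_2^2 .
\]
\end{assumption}

\begin{assumption}\label{as:flow}
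Each map $\theta\mapsto F_\theta(e)$ is bounded by $B$ in absolute value, $L_0$-Lipschitz and $L_1$-smooth.
\end{assumption}

\begin{assumption}\label{as:graph}
The graphs are finite. A trajectory has at most $H_1$ steps, and a state has at most $H_2$ parents and at most $H_2$ children.
\end{assumption}

\begin{assumption}\label{as:reward}
All rewards lie in $[0,H_0]$.
\end{assumption}

Two lemmas describe the lower-level and upper-level objectives.

\begin{lemma}\label{lem:loss}
Let $L_\ell=H_1\big[(H_0+2H_2B)\,2H_2L_1+4H_2^2L_0^2\big]$. Every $\ell_i$ and every $\tilde\ell_i$ is $L$-smooth with $L=2L_\ell$.
\end{lemma}

\begin{remark}
Lemma 1 of \cite{ji} states the constant $L_\ell$, but its calculation omits the factor $2$ from differentiating a square. We use only the weaker constant $2L_\ell$, and still keep the condition on $\lambda$ and the definition of $\kappa_\cL$ in Theorem~\ref{thm:main} exactly as printed there.
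\end{remark}

From now on $\lambda>L$, and
\[
\mu=\lambda-L,\qquad \Lambda=\lambda L/\mu,\qquad \sigma=\lambda\kappa_2/\mu .
\]

\begin{lemma}\label{lem:env}
The gradient $\nabla\cL_i(w)$ exists, equals $\lambda(w-\theta_i^\star(w))$, and is $\Lambda$-Lipschitz. For all $v,w$,
\begin{equation}\label{eq:upper}
\cL_i(v)\le\cL_i(w)+\langle\nabla\cL_i(w),v-w\rangle+\frac\lambda2\|v-w\|^2 .
\end{equation}
\end{lemma}

The next result, a version of \cite[Theorem 1]{ji}, shows how to meet the requirement \eqref{eq:zeta}.

\begin{theorem}\label{thm:solver}
If the solver stops with $\|\nabla\tilde\rho_w^i(\hat\theta_i(w))\|\le\delta$, then \eqref{eq:zeta} holds with $\zeta^2=2(\kappa_1^2+\delta^2)/\mu^2$.
\end{theorem}

We now state the main theorem. Inequalities \eqref{eq:rate} and \eqref{eq:personal} are the two conclusions of \cite[Theorem 2]{ji}.

\begin{theorem}\label{thm:main}
Let $\lambda^2-8L_\ell^2\ge1$ and $\beta\ge1$, and let $\tilde t$ be uniform on $\{1,\dots,T\}$, independently of the run. Put
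\[
L_\cL=\lambda,\qquad
\tilde\eta_o=\frac1{70L_\cL\lambda^2},\qquad
\kappa_\cL^2=\frac{\lambda^2\kappa_2^2}{\lambda^2-8L_\ell^2},\qquad
\Delta=\cL(w^1)-\inf\cL .
\]
Call $\eta>0$ admissible if $\eta\le\min\Big\{\frac{\tilde\eta_o}{\beta R},\frac1{2L_\cL\sqrt{R(R+1)}}\Big\}$.

\smallskip\noindent
\textup{(a)} For every admissible $\eta$,
\begin{equation}\label{eq:general}
\E\|\nabla\cL(w^{\tilde t})\|^2\le\frac{3\Delta}{\tilde\eta T}+\frac{144\,\tilde\eta^2L_\cL^2\kappa_\cL^2}{\beta^2}+8\lambda^2\zeta^2 .
\end{equation}
\textup{(b)} The step size determined by
\begin{equation}\label{eq:step}
\tilde\eta=\min\Bigg\{\tilde\eta_o,\ \sqrt[3]{\frac{\beta^2\Delta}{64TL_\cL^2(\lambda^2\zeta^2+\kappa_\cL^2)}},\ \sqrt{\frac{\Delta}{3TL_\cL\kappa_\cL^2}}\Bigg\}
\end{equation}
is admissible and gives
\begin{equation}\label{eq:rate}
\E\|\nabla\cL(w^{\tilde t})\|^2\le\frac{6\Delta}{\tilde\eta_oT}
+24\sqrt[3]{\frac{\Delta^2L_\cL^2(\lambda^2\zeta^2+\kappa_\cL^2)}{\beta^2T^2}}
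+11\sqrt{\frac{\Delta L_\cL\kappa_\cL^2}{T}}+8\lambda^2\zeta^2 .
\end{equation}
\textup{(c)} For every $\eta$,
\begin{equation}\label{eq:personal}
\frac1N\sum_{i=1}^N\E\|\hat\theta_i(w^{\tilde t})-w^{\tilde t}\|^2
\le2\zeta^2+\frac{4\kappa_\cL^2}{\lambda^2}+2\,\E\|\nabla\cL(w^{\tilde t})\|^2 .
\end{equation}
For $0<\beta<1$, the same statements hold with $\tilde\eta_o$ replaced by $\min\{\tilde\eta_o,\beta/(12\lambda)\}$.
\end{theorem}

In \eqref{eq:step}, a fraction with denominator zero means $+\infty$. We take $\Delta>0$ there, since otherwise $w^1$ is already optimal.

\begin{remark}\label{rem:reading}
The choice \eqref{eq:step} and the condition $\beta\ge1$ appear in the proof in \cite{ji} but not in its statement. Restrictions of this kind are necessary. Take one task with one edge, $F_\theta=2+\sin\theta$, reward $2$, exact solves and $w^1=\pi/4$. Then $\ell_1(\theta)=\sin^2\theta$, $\zeta=\kappa_\cL=0$, $\nabla\cL(w^1)\ne0$ and $|g^t|\le1$. For each $T$, the left side of \eqref{eq:rate} tends to $|\nabla\cL(w^1)|^2$ as $\tilde\eta\to0$, while the right side is $O(1/T)$. So the original rate cannot hold for all small $\eta$. Nor can it hold uniformly as $\beta\to0$, because admissibility forces $\tilde\eta\le\beta/(2\lambda)$.
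\end{remark}

\begin{remark}
For a general admissible step and $\beta\ge1$, the bound derived in \cite{ji} is
\[
\frac{4\Delta}{\tilde\eta T}+\frac{256\,\tilde\eta^2L_\cL^2(\lambda^2\zeta^2+\kappa_\cL^2)}{\beta^2}+12\tilde\eta L_\cL\kappa_\cL^2+8\lambda^2\zeta^2,
\]
which is implied by \eqref{eq:general}. Also, $\lambda^2\ge8L_\ell^2$ gives $(\lambda-L_\ell)^2\le5\mu^2$. Hence, under the stopping rule of Theorem~\ref{thm:solver}, our bounds hold up to absolute constants with the value $\zeta^2=2(\kappa_1^2+\delta^2)/(\lambda-L_\ell)^2$ used in \cite{ji}.
\end{remark}

\section{Conclusion}

The convergence of pGFlowMeta follows from one error bound for the personalized problem and one linear inequality per round. Comparing all tasks with the proximal point of their average loss makes the diversity bound independent of the meta gradient. The central estimate \eqref{eq:round} needs only $\lambda>L$, $\lambda\tilde\eta\le1$ and $\Lambda\eta R\le1/4$, so the factor $\lambda^2$ in $\tilde\eta_o$ is unnecessary. Moreover, omitting the last entry of \eqref{eq:step} removes the $T^{-1/2}$ term from \eqref{eq:rate}. This agrees with the $T^{-2/3}$ rate known for pFedMe with full participation \cite{dinh}.

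\appendix
\section{Proof of Main Theorems}\label{app}

\subsection{Some Useful Results}

The following is the usual error bound for a strongly convex function, in the form that we need.

\begin{fact}\label{fact:error}
Let $\varphi\ge0$ be $L$-smooth and let $\rho(\theta)=\varphi(\theta)+\frac\lambda2\|\theta-w\|^2$. Then
\[
\mu\|\theta-\theta'\|\le\|\nabla\rho(\theta)-\nabla\rho(\theta')\|\qquad\text{for all }\theta,\theta'.
\]
Moreover, $\rho$ has a unique minimizer $\theta^\star$, and $\mu\|\theta-\theta^\star\|\le\|\nabla\rho(\theta)\|$ for all $\theta$.
\end{fact}

\begin{proof}
The difference of the gradients is $\lambda(\theta-\theta')$ plus a vector of norm at most $L\|\theta-\theta'\|$. A minimizer exists because $\rho$ is continuous and coercive. Taking it as $\theta'$ gives the rest.
\end{proof}

\subsection{Useful Lemmas}

Only one further lemma is needed.

\begin{lemma}\label{lem:div}
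For every $w$,
\[
\frac1N\sum_i\|\nabla\cL_i(w)\|^2-\|\nabla\cL(w)\|^2
=\frac1N\sum_i\|\nabla\cL_i(w)-\nabla\cL(w)\|^2\le\sigma^2 .
\]
\end{lemma}

\subsection{Proof of Theorem \ref{thm:solver}}

Write $\theta^\star=\theta_i^\star(w)$. Since $\nabla\rho_w^i(\theta^\star)=0$, Fact~\ref{fact:error} for $\tilde\rho_w^i$ gives
\[
\mu\|\hat\theta_i(w)-\theta^\star\|\le\delta+\|\nabla\tilde\rho_w^i(\theta^\star)\|
=\delta+\|\nabla\tilde\ell_i(\theta^\star)-\nabla\ell_i(\theta^\star)\| .
\]
Square and take expectations. Assumption~\ref{as:var} applies because $\theta^\star$ is independent of the fresh batch. \qed

\subsection{Proof of Theorem \ref{thm:main}}

The hypothesis reads $\lambda^2-2L^2\ge1$, so $\lambda\ge1$ and $L\le3\lambda/4$. Also $2\mu^2-(\lambda^2-2L^2)=(\lambda-2L)^2\ge0$. Therefore
\begin{equation}\label{eq:const}
\Lambda\le3\lambda,\qquad\sigma^2\le2\kappa_\cL^2 .
\end{equation}
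In both ranges of $\beta$, the condition $\tilde\eta\le\tilde\eta_o$ implies $\lambda\tilde\eta\le1$ and $\eta\le1/(12\lambda R)$. It thus implies admissibility, as well as $h:=\Lambda\eta R\le1/4$. By Lemma~\ref{lem:env} and \eqref{eq:zeta},
\begin{equation}\label{eq:oracle}
\E\|g_{i,r}^t-\nabla\cL_i(w_{i,r}^t)\|^2\le\lambda^2\zeta^2 .
\end{equation}
In particular, all iterates are square integrable by induction, so the quantities below are finite.

\medskip\noindent\textbf{Part (a).}
Fix $t$. For random vectors $X_1,\dots,X_N$, use the norm $\|X_i\|_*=(\frac1N\sum_i\E\|X_i\|^2)^{1/2}$. Set
\[
a=\big(\E\|\nabla\cL(w^t)\|^2\big)^{1/2},\qquad
M=\max_{1\le r\le R}\|g_{i,r}^t-\nabla\cL_i(w^t)\|_* .
\]
Lemma~\ref{lem:div} gives $\|g_{i,r}^t\|_*\le a+\sigma+M$ for every $r$, and so $\|w_{i,r}^t-w^t\|_*\le\eta R(a+\sigma+M)$. By \eqref{eq:oracle} and the Lipschitz bound in Lemma~\ref{lem:env},
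\[
M\le\lambda\zeta+h(a+\sigma+M).
\]
Since $h\le1/4$, this yields $3M\le a+4\lambda\zeta+4h\sigma$. By Cauchy--Schwarz,
\begin{equation}\label{eq:M}
3M^2\le a^2+16\lambda^2\zeta^2+16h^2\sigma^2 .
\end{equation}
Next, average \eqref{eq:upper} over $i$ and use $\lambda\tilde\eta\le1$:
\[
\cL(w^{t+1})-\cL(w^t)\le-\tilde\eta\langle\nabla\cL(w^t),g^t\rangle+\frac{\tilde\eta}2\|g^t\|^2
=\frac{\tilde\eta}2\Big(\|g^t-\nabla\cL(w^t)\|^2-\|\nabla\cL(w^t)\|^2\Big).
\]
The vector $g^t-\nabla\cL(w^t)$ is the average of the vectors $g_{i,r}^t-\nabla\cL_i(w^t)$, so its second moment is at most $M^2$. With \eqref{eq:M},
\begin{equation}\label{eq:round}
\E[\cL(w^{t+1})-\cL(w^t)]\le\frac{\tilde\eta}2(M^2-a^2)
\le-\frac{\tilde\eta}3\big(a^2-8\lambda^2\zeta^2-8h^2\sigma^2\big).
\end{equation}
Sum over $t=1,\dots,T$. The left sides add up to at least $-\Delta$, and $h^2\sigma^2\le18\tilde\eta^2\lambda^2\kappa_\cL^2/\beta^2$ by \eqref{eq:const}. This proves \eqref{eq:general}.

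\medskip\noindent\textbf{Part (b).}
The second entry of \eqref{eq:step} makes the middle term of \eqref{eq:general} at most $\frac{144}{64}\Delta/(\tilde\eta T)$. The right side of \eqref{eq:general} is therefore at most $6\Delta/(\tilde\eta T)+8\lambda^2\zeta^2$. Bounding $1/\tilde\eta$ by the sum of the reciprocals of the three entries gives \eqref{eq:rate}.

\medskip\noindent\textbf{Part (c).}
We have $\lambda(w^t-\hat\theta_i(w^t))=g_{i,1}^t$. By \eqref{eq:oracle} and Lemma~\ref{lem:div},
\[
\|g_{i,1}^t\|_*^2\le2\lambda^2\zeta^2+2\sigma^2+2a^2 .
\]
Divide by $\lambda^2\ge1$, use \eqref{eq:const}, and average over $t$. \qed

\subsection{Proof of Important Lemmas}

\subsubsection{Proof of Lemma \ref{lem:loss}}

By Assumptions~\ref{as:flow}--\ref{as:reward}, each imbalance $u=u_{i,s}$ satisfies $|u|\le H_0+2H_2B$, is $2H_2L_0$-Lipschitz, and is $2H_2L_1$-smooth. Hence $\nabla(u^2)=2u\nabla u$ is Lipschitz with constant
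\[
2\big[(H_0+2H_2B)\,2H_2L_1+(2H_2L_0)^2\big].
\]
Both $\ell_i$ and $\tilde\ell_i$ are averages of sums of at most $H_1$ such squares. \qed

\subsubsection{Proof of Lemma \ref{lem:env}}

Put $G(w)=\lambda(w-\theta_i^\star(w))$. Stationarity gives $G(w)=\nabla\ell_i(\theta_i^\star(w))$ and $\nabla\rho_w^i(\theta_i^\star(v))=\lambda(v-w)$. By Fact~\ref{fact:error},
\[
\mu\|\theta_i^\star(v)-\theta_i^\star(w)\|\le\lambda\|v-w\|,
\]
so $G$ is $\Lambda$-Lipschitz. Using $\theta_i^\star(w)$ as a candidate in the problem at $v$ gives
\[
\cL_i(v)\le\rho_v^i(\theta_i^\star(w))=\cL_i(w)+\langle G(w),v-w\rangle+\frac\lambda2\|v-w\|^2 .
\]
Exchanging $v$ and $w$ shows that $\cL_i(v)-\cL_i(w)-\langle G(w),v-w\rangle\ge-(\Lambda+\frac\lambda2)\|v-w\|^2$. Thus $G=\nabla\cL_i$, and \eqref{eq:upper} follows. \qed

\subsubsection{Proof of Lemma \ref{lem:div}}

The equality is the variance identity. For the inequality, let $z$ minimize $\bar\ell(\theta)+\frac\lambda2\|\theta-w\|^2$. Then $\lambda(z-w)=-\nabla\bar\ell(z)$, so Fact~\ref{fact:error} and Assumption~\ref{as:var} give
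\[
\mu\|z-\theta_i^\star(w)\|\le\|\nabla\rho_w^i(z)\|=\|\nabla\ell_i(z)-\nabla\bar\ell(z)\|\le\kappa_2 .
\]
Every $\nabla\cL_i(w)=\lambda(w-\theta_i^\star(w))$ therefore lies within $\sigma$ of the same vector $\lambda(w-z)$. The mean of a family of vectors minimizes the mean squared distance to them, so their variance is at most $\sigma^2$. \qed

\begin{thebibliography}{99}

\bibitem{ajalloeian}
A.~Ajalloeian and S.~U. Stich.
Analysis of SGD with biased gradient estimators.
arXiv:2008.00051, 2020.

\bibitem{bengio}
E.~Bengio, M.~Jain, M.~Korablyov, D.~Precup and Y.~Bengio.
Flow network based generative models for non-iterative diverse candidate generation.
\emph{NeurIPS}, 2021.

\bibitem{dinh}
C.~T. Dinh, N.~H. Tran and T.~D. Nguyen.
Personalized federated learning with Moreau envelopes.
\emph{NeurIPS}, 2020. arXiv:2006.08848.

\bibitem{hoheisel}
T.~Hoheisel, M.~Laborde and A.~Oberman.
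A regularization interpretation of the proximal point method for weakly convex functions.
\emph{Journal of Dynamics and Games} 7, 2020.

\bibitem{ji}
X.~Ji, X.~Zhang, W.~Xi, H.~Wang, O.~Gadyatskaya and Y.~Li.
Meta generative flow networks with personalization for task-specific adaptation.
arXiv:2306.09742, 2023.

\bibitem{scaffold}
S.~P. Karimireddy, S.~Kale, M.~Mohri, S.~J. Reddi, S.~U. Stich and A.~T. Suresh.
SCAFFOLD: Stochastic controlled averaging for federated learning.
\emph{ICML}, 2020.

\bibitem{mishchenko}
K.~Mishchenko, S.~Hanzely and P.~Richt\'arik.
Convergence of first-order algorithms for meta-learning with Moreau envelopes.
arXiv:2301.06806, 2023.

\bibitem{toghani}
M.~T. Toghani, S.~Lee and C.~A. Uribe.
PersA-FL: Personalized asynchronous federated learning.
arXiv:2210.01176, 2022.

\bibitem{wang22}
J.~Wang, R.~Das, G.~Joshi, S.~Kale, Z.~Xu and T.~Zhang.
On the unreasonable effectiveness of federated averaging with heterogeneous data.
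arXiv:2206.04723, 2022.

\bibitem{wang20}
J.~Wang, Q.~Liu, H.~Liang, G.~Joshi and H.~V. Poor.
Tackling the objective inconsistency problem in heterogeneous federated optimization.
\emph{NeurIPS}, 2020.

\bibitem{zhou}
P.~Zhou, X.~Yuan, H.~Xu, S.~Yan and J.~Feng.
Efficient meta learning via minibatch proximal update.
\emph{NeurIPS}, 2019.

\end{thebibliography}
\end{document}
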